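\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Limit laws for clustering inference in three groups:\\ corrected statements and short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Significance tests for clusters depend on the null distribution of a measure of separation. Bello, Valk and Cybis introduced such a measure, $B_n$, for three groups of which one is a single observation. They stated two limit theorems for it, one in the sample size and one in the dimension. Neither can be proved as stated, because one bounded example with the squared Euclidean distance refutes both. We give short proofs of corrected versions. For growing sample size we add no hypothesis and identify the true limit, which has a weighted chi-square part when both remaining groups grow. For growing dimension we recover the normal limit under strong mixing at any rate, negligibility of single coordinates and uniform integrability. None of these three conditions can be dropped, and for stationary coordinates the last one is necessary.
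\end{abstract}

\section{Introduction}

A clustering algorithm returns groups even when the sample is homogeneous, so its output has to be compared with what chance would produce. One way to do this is to contrast dissimilarities between and within groups through the U-statistic $B_n$ of \citet{pinheiro09}. \citet{valk18} allowed one of two groups to be a single outlier, and \citet{bello21} did the same for three groups. The latter paper, whose arXiv version we call BVC, has two theorems. The first gives a limit for $B_n$ as the sample size $n$ grows. The second, on which the clustering procedure rests, asserts normality as the dimension $L$ grows.

Both regimes have close relatives in earlier work. For large $n$, the quadratic part of $B_n$ is essentially a two-sample kernel statistic. Its weighted chi-square limit was obtained by \citet[Theorem 12]{gretton12} for proportional group sizes, and by \citet{wei26} without proportionality, through a general theory of multi-sample U-statistics. Both use the spectral truncation of \citet[Section 5.5.2]{serfling80}, as we do. See also \citet{oneil93} on weighted U-statistics. For large $L$, dependence among coordinates is usually controlled by mixing. For instance, \citet{bordin26} treat a related statistic by invoking a central limit theorem of \citet{withers81}. The uniform integrability criterion for strongly mixing sums is due to \citet{denker86} and \citet{mori86}, and \citet{volny89} gave a nonstationary form. Our proof uses Bernstein's blocking method, with blocks chosen by variance as in, for example, \citet{hafouta21}. Our counterexample adapts the pairwise independent sequences of \citet{janson88}.

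We do \emph{not} prove the two theorems of BVC as printed, since they are false. We correct the conclusion of the first and the hypotheses of the second. The techniques are classical, and two observations keep the proofs short. For large $n$, the weights in $B_n$ are asymptotically of product form. The three quadratic sums treated separately in BVC then merge into one, and the ratio of the group sizes plays no role. For large $L$, we let the dimension grow while the number of blocks stays fixed. The blocks become exactly independent in the limit, so no mixing rate or higher moment is needed. We quote no limit theorem for U-statistics or for dependent variables.

In Section \ref{sec:stat} we define the statistic and recall the two claims. Section \ref{sec:limits} proves the corrected theorems, and Section \ref{sec:counter} gives the counterexamples. Section \ref{sec:disc} discusses the consequences for the test.

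\section{Methods}

\subsection{The statistic for three groups with an outlier}\label{sec:stat}

We work under the null hypothesis, so $\X_1,\dots,\X_n$ are i.i.d.\ vectors in $\mathbb{R}^L$ with law $F$. The groups are $G_1=\{1\}$, $G_2=\{2,\dots,a+1\}$ and $G_3=\{a+2,\dots,n\}$, of sizes $1$, $a\ge2$ and $b\ge2$. Put $N=a+b=n-1$. Let $\phi$ be a symmetric kernel with $\E\phi(\X_1,\X_2)^2<\infty$. Write $U^{(g)}$ for its average over pairs of distinct members of $G_g$, and $U^{(g,h)}$ for its average over $G_g\times G_h$. BVC define
\[
B_n=\frac{2a(U^{(1,2)}-U^{(2)})+2b(U^{(1,3)}-U^{(3)})+ab(2U^{(2,3)}-U^{(2)}-U^{(3)})}{n(n-1)}.
\]
Collecting the coefficient of each pair gives
\begin{equation}\label{eq:T}
T_n:=\frac n2B_n=\sum_{i<j}w_{ij}\phi(\X_i,\X_j),\qquad
Nw_{ij}=\begin{cases}
1,& i,j\text{ in different groups},\\
-(b+2)/(a-1),& i,j\in G_2,\\
-(a+2)/(b-1),& i,j\in G_3.
\end{cases}
\end{equation}

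Let $\theta$ and $\sigma^2$ be the mean and variance of $\phi(\X_1,\X_2)$, and let $\|\cdot\|$ denote the root mean square norm. Following \citet{hoeffding48}, set
\[
\psi_1(x)=\E\phi(x,\X_2)-\theta,\qquad
\psi_2(x,y)=\phi(x,y)-\theta-\psi_1(x)-\psi_1(y).
\]
Since $\psi_2$ integrates to zero in each argument, the variables $\psi_1(\X_i)$ and $\psi_2(\X_i,\X_j)$, $i<j$, are centered and pairwise orthogonal. In particular, $\sigma^2=2\|\psi_1\|^2+\|\psi_2\|^2$.

Theorems 1 and 2 of BVC assume $\|\psi_1\|>0$ and make the following claims.

\medskip\noindent\textbf{Claim I.} As $n\to\infty$, $B_n/\sqrt{\Var B_n}$ converges in law to $J_1+J_2-J_3-J_4$. Here $J_1$ is the limit in law of $\psi_1(\X_1)/\sqrt{\Var T_n}$, and $J_2,J_3,J_4$ are normal.

\medskip\noindent\textbf{Claim II.} Let
\begin{equation}\label{eq:add}
\phi(\X_i,\X_j)=\frac1L\sum_{l=1}^L\phi^*(X_{il},X_{jl}),
\end{equation}
where each summand has finite variance and each $\phi_1^*(X_{il})=\E[\phi^*(X_{il},X_{jl})\mid X_{il}]$ has positive variance. If
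\begin{equation}\label{eq:cov}
\sum_{l<m}\E[\phi^*(X_{il},X_{jl})\phi^*(X_{im},X_{jm})]=O(L),\qquad
\sum_{l<m}\E[\phi_1^*(X_{il})\phi_1^*(X_{jm})]=O(L),
\end{equation}
then $B_n/\sqrt{\Var B_n}\xrightarrow{D}\mathcal N(0,1)$ as $L\to\infty$ with $n$ fixed.

\subsection{Asymptotic distribution of $B_n$}\label{sec:limits}

Besides the law of large numbers and basic facts on weak convergence and uniform integrability, we use two textbook results. The first is Lindeberg's theorem. If the rows of an array $(\zeta_{kj})$ consist of independent centered variables with total variance one, and $\sum_j\E[\zeta_{kj}^2;|\zeta_{kj}|>\varepsilon]\to0$ for every $\varepsilon>0$, then the row sums converge in law to $\mathcal N(0,1)$. The second is the spectral theorem for square-integrable symmetric kernels. It gives a finite or countable expansion, convergent in mean square,
\[
\psi_2(x,y)=\sum_k\lambda_ke_k(x)e_k(y),\qquad \lambda_k\neq0,\qquad \sum_k\lambda_k^2=\|\psi_2\|^2,
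\]
with the $e_k$ orthonormal under $F$. They are centered, since $\lambda_k\E e_k(\X_1)=\E[\psi_2(\X_1,\X_2)e_k(\X_2)]=0$.

The decomposition in the next lemma and the exact variance in its proof also appear in BVC. We derive them from the row sums of the weights.

\begin{lemma}\label{lem}
For all $a,b\ge2$,
\begin{equation}\label{eq:dec}
T_n=\psi_1(\X_1)-\frac1N\sum_{i=2}^n\psi_1(\X_i)+\sum_{i<j}w_{ij}\psi_2(\X_i,\X_j),
\end{equation}
and $\frac12\sigma^2\le\|T_n\|^2\le\frac52\sigma^2$.
\end{lemma}

\begin{proof}
The row sum $\sum_{j\ne i}w_{ij}$ equals $1$ for $i=1$ and $-1/N$ otherwise. Hence the weights add up to zero, and \eqref{eq:dec} follows. By orthogonality, $\|T_n\|^2=(1+1/N)\|\psi_1\|^2+\omega\|\psi_2\|^2$, where
\begin{equation}\label{eq:omega}
\omega=\sum_{i<j}w_{ij}^2=\frac1N+\frac{ab}{N^2}+\frac{a(b+2)^2}{2(a-1)N^2}+\frac{b(a+2)^2}{2(b-1)N^2}.
\end{equation}
The four terms are at most $\frac14,\frac14,1,1$, and $\omega\ge(2ab+b^2+a^2)/(2N^2)=\frac12$.
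\end{proof}

\begin{theorem}\label{thm1}
Fix $F$ and $\phi$ with $0<\sigma^2<\infty$.
\begin{enumerate}
\item[(i)] If $a,b\to\infty$, at any relative rate, then
\begin{equation}\label{eq:lim}
\frac{B_n}{\sqrt{\Var B_n}}\xrightarrow{D}
\frac{\sqrt2}{\sigma}\Big\{\psi_1(\X_1)-\frac12\sum_k\lambda_k(Z_k^2-1)\Big\},
\end{equation}
where the $Z_k$ are i.i.d.\ standard normal and independent of $\X_1$.
\item[(ii)] If $a$ is fixed and $b\to\infty$, then $B_n/\sqrt{\Var B_n}\to T/\|T\|$ in mean square, where
\[
T=\psi_1(\X_1)-\frac1{a-1}\sum_{2\le i<j\le a+1}\psi_2(\X_i,\X_j).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $c_1=0$, $c_i=\sqrt{b/(aN)}$ on $G_2$ and $c_i=-\sqrt{a/(bN)}$ on $G_3$. Then $\sum c_i^2=1$ and $\max|c_i|\to0$. The number $w_{ij}+c_ic_j$ is $1/N$ for $i=1$ and vanishes on $G_2\times G_3$. Inside $G_2$ its modulus is $(2a+b)/\{Na(a-1)\}\le\binom a2^{-1}$, and similarly inside $G_3$. Thus
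\[
\sum_{i<j}(w_{ij}+c_ic_j)^2\le\frac1N+\binom a2^{-1}+\binom b2^{-1}\to0.
\]
By \eqref{eq:dec} and orthogonality,
\[
\|T_n-\psi_1(\X_1)+Q_n\|\to0,\qquad Q_n:=\sum_{i<j}c_ic_j\psi_2(\X_i,\X_j).
\]
Here $Q_n$ is independent of $\X_1$, and $\|Q_n\|^2=\frac12(1-\sum c_i^4)\|\psi_2\|^2\to\frac12\|\psi_2\|^2$. So $\|T_n\|^2\to\sigma^2/2$, and it remains to find the limit of $Q_n$.

Keeping only the terms $k\le K$ in the expansion of $\psi_2$ turns $Q_n$ into
\[
\frac12\sum_{k\le K}\lambda_k\Big\{\Big(\sum_ic_ie_k(\X_i)\Big)^2-\sum_ic_i^2e_k(\X_i)^2\Big\}.
\]
If $f$ is a linear combination of $e_1,\dots,e_K$ with $\|f\|=1$, the Lindeberg sum of the variables $c_if(\X_i)$ is at most $\E[f(\X_1)^2;|f(\X_1)|>\varepsilon/\max|c_i|]\to0$. By the Cram\'er--Wold device, the first inner sums therefore converge jointly to $(Z_k)_{k\le K}$. The second inner sum is a convex combination of two group averages of $e_k^2$, so it tends to $1$ in probability. The display thus converges in law to $\frac12\sum_{k\le K}\lambda_k(Z_k^2-1)$. The discarded terms have mean square at most $\frac12\sum_{k>K}\lambda_k^2$, both in $Q_n$, for every $n$, and in the limit. Letting $K\to\infty$ proves (i).

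(ii) The finitely many weights inside $G_2$ tend to $-1/(a-1)$. The squares of the other weights add up to the first, second and fourth terms of \eqref{eq:omega}, which tend to zero. Hence $\|T_n-T\|\to0$ by \eqref{eq:dec}, and $\|T\|>0$ by Lemma \ref{lem}.
\end{proof}

Up to exchanging $G_2$ and $G_3$, every sequence of group sizes with $n\to\infty$ has a subsequence of type (i) or (ii). The theorem therefore describes all possible limits under the hypotheses of Claim I.

\medskip
We now fix $a$ and $b$ and let $L\to\infty$. The kernel has the form \eqref{eq:add}, with $\phi^*$ symmetric and summands of finite positive variance. The law $F$ may change with $L$. For an interval of integers $I\subseteq[1,L]$, put
\[
H_I^{ij}=\sum_{l\in I}\{\phi^*(X_{il},X_{jl})-\E\phi^*(X_{il},X_{jl})\},\qquad
H_I=H_I^{12},\qquad d_L=\max_{l\le L}\|H_{\{l\}}\|.
\]
Let $\alpha(g)$ be the supremum of $|\E uv-\E u\,\E v|$ over all $L$ and $m$, and over all complex functions $u$ of $(X_{1l})_{l\le m}$ and $v$ of $(X_{1l})_{l>m+g}$ with $|u|,|v|\le1$. Up to a constant factor, this is the strong mixing coefficient of \citet{rosenblatt56}.

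\begin{theorem}\label{thm2}
Suppose that
\begin{enumerate}
\item[(C1)] $\alpha(g)\to0$ as $g\to\infty$;
\item[(C2)] $d_L/\|H_{[1,L]}\|\to0$ as $L\to\infty$;
\item[(C3)] the variables $H_I^2/(d_L^2+\|H_I\|^2)$, over all $L$ and $I$, are uniformly integrable.
\end{enumerate}
Then $B_n/\sqrt{\Var B_n}\xrightarrow{D}\mathcal N(0,1)$ as $L\to\infty$.
\end{theorem}

\begin{proof}
\emph{Passing to the whole sample.} Put $S_I=\sum_{i<j}w_{ij}H_I^{ij}$ and $s_m=\|S_{[1,m]}\|$, so that $S_{[1,L]}=LT_n$. Lemma \ref{lem}, applied to the kernel of $H_I$, gives $\frac12\|H_I\|^2\le\|S_I\|^2\le\frac52\|H_I\|^2$. In particular, $\|S_{\{l\}}\|\le2d_L=o(s_L)$ by (C2). Cauchy--Schwarz gives $S_I^2\le\frac52\sum_{i<j}(H_I^{ij})^2$. As $n$ is fixed, (C3) implies that the variables $R_I=S_I^2/(d_L^2+\|S_I\|^2)$ are uniformly integrable:
\[
\rho(t):=\sup_{L,I}\E[R_I;R_I>t]\to0\quad\text{as }t\to\infty.
\]
Also, the $n$ vectors taken together have mixing coefficient at most $n\alpha(g)$. To see this, replace their coordinates beyond $m+g$ by independent copies, one vector at a time. Conditioning on the other vectors and their copies shows that each replacement changes $\E uv$ by at most $\alpha(g)$.

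\emph{Cutting into $k$ blocks.} The variables $S_{[1,L]}/s_L$ have variance one, so they are tight. It suffices to show that every subsequential limit $Y$ is standard normal. Fix $k$. For $0\le j<k$, let $m_j$ be the least $m\ge0$ with $s_m^2\ge(j/k)s_L^2$, and let $m_k=L$. Since $|s_m-s_{m-1}|\le2d_L$, we have $s_{m_j}^2/s_L^2\to j/k$. Put
\[
I_j=(m_{j-1},m_j],\qquad \xi_j=S_{I_j}/s_L .
\]
Then $\|\xi_j\|\le2+o(1)$ and
\begin{equation}\label{eq:xi}
\xi_j^2=R_{I_j}\,(d_L^2/s_L^2+\|\xi_j\|^2),
\end{equation}
so the $\xi_j^2$ are uniformly integrable. Along a further subsequence, $(\xi_1,\dots,\xi_k)$ therefore converges in law, together with its first and second moments, to a vector $(\zeta_{k1},\dots,\zeta_{kk})$. Its entries are centered, their sum has the law of $Y$, and $\|\zeta_{k1}+\dots+\zeta_{kj}\|^2=j/k$.

Let $g=\lfloor(s_L/d_L)^{1/2}\rfloor\to\infty$. Delete the first $g$ indices of each block, or the whole block if it is shorter. This changes $\xi_j$ by at most $2gd_L/s_L\to0$ in norm. After the deletion, the joint characteristic function of the $k$ block sums differs from the product of the marginal ones by at most $(k-1)n\alpha(g)\to0$. Hence $\zeta_{k1},\dots,\zeta_{kk}$ are independent, and each has variance $1/k$.

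\emph{Letting $k$ grow.} By \eqref{eq:xi}, $k\zeta_{kj}^2$ is the limit in law of $R_{I_j}$. Since $x\mathbf 1_{\{x>t\}}$ is nonnegative and lower semicontinuous for $t>0$, we obtain
\[
\sum_{j=1}^k\E[\zeta_{kj}^2;|\zeta_{kj}|>\varepsilon]
=\frac1k\sum_{j=1}^k\E[k\zeta_{kj}^2;k\zeta_{kj}^2>k\varepsilon^2]
\le\rho(k\varepsilon^2)\to0 .
\]
By Lindeberg's theorem, $\sum_j\zeta_{kj}$ converges in law to $\mathcal N(0,1)$. Each of these sums has the law of $Y$, so $Y$ is standard normal.
\end{proof}

Conditions (C2) and (C3) involve a single pair of observations. Both hold if, for positive constants $c$ and $C$ and all $L$ and $I$,
\begin{equation}\label{eq:four}
\E H_I^2\ge c|I|\qquad\text{and}\qquad \E H_I^4\le C|I|^2 .
\end{equation}
Indeed, $d_L$ is then bounded, and the variables in (C3) have second moment at most $C/c^2$. For stationary coordinates, (C3) is exactly what normality requires.

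\begin{corollary}\label{cor}
Let $\X_1$ consist of the first $L$ terms of a fixed strictly stationary sequence, and assume (C1) and (C2). For any fixed $a,b\ge2$, the standardized $B_n$ converges in law to $\mathcal N(0,1)$ if and only if (C3) holds.
\end{corollary}

\begin{proof}
Only necessity remains. If $T_n/\|T_n\|$ converges in law to $\mathcal N(0,1)$, its squares are uniformly integrable, because they and their limit all have mean one. By \eqref{eq:dec},
\[
\phi(\X_1,\X_2)-\theta=N\,\E[T_n\mid\X_1,\X_2]-(N-1)\,\E[T_n\mid\X_1]-2N\,\E[T_n\mid\X_2].
\]
Conditional expectations and fixed linear combinations preserve uniform integrability of squares. With Lemma \ref{lem}, this gives (C3) for the intervals $[1,L]$. By stationarity, $d_L$ is constant and $H_I$ has the law of $H_{[1,|I|]}$, so (C3) holds for all intervals.
\end{proof}

\section{Counterexamples}\label{sec:counter}

\subsection{Failure of the original statements}

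Let $\Theta_i,\Omega_i$, $i\ge1$, be independent and uniform on $[0,2\pi)$, and set
\begin{equation}\label{eq:ex}
X_{il}=\cos(\Theta_i+l\Omega_i),\qquad \phi^*(x,y)=(x-y)^2-1 .
\end{equation}
The constant $-1$ does not affect $B_n$, so this is the statistic based on squared Euclidean distance.

\begin{proposition}
Example \eqref{eq:ex} satisfies the hypotheses of Claims I and II. For every fixed $L$, the conclusion of Claim I fails when $a,b\to\infty$, whatever the joint law of $J_1,\dots,J_4$. For all fixed $a,b\ge2$,
\[
B_n/\sqrt{\Var B_n}\to0\quad\text{almost surely as }L\to\infty,
\]
so Claim II fails as well.
\end{proposition}

\begin{proof}
For $l\ne m$, the angles $\Theta_i+l\Omega_i$ and $\Theta_i+m\Omega_i$ are independent and uniform modulo $2\pi$. Indeed, their joint Fourier coefficient at $(p,q)$ vanishes unless $p+q=pl+qm=0$, that is, unless $p=q=0$. So the coordinates of $\X_i$ are pairwise independent, with mean $0$ and variance $1/2$. The variables $\phi^*(X_{il},X_{jl})$ and $\phi_1^*(X_{il})=X_{il}^2-\frac12$ are bounded and centered, with variances $5/4$ and $1/8$. Consequently every term in \eqref{eq:cov} is zero, even if one takes $i=j$ in the second sum. Moreover, $\|\psi_1\|^2=1/(8L)$ and $\psi_2(x,y)=-(2/L)\sum_lx_ly_l$, so $\|\psi_2\|^2=1/L$.

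In Claim I, $J_1$ is bounded because $\psi_1$ is bounded and $\Var T_n\ge\sigma^2/2$. By H\"older's inequality, $J_1+J_2-J_3-J_4$ has a finite moment generating function on the whole real line. The true limit \eqref{eq:lim} is $-\lambda_1Z_1^2/(\sqrt2\sigma)$ plus an independent variable, with $\lambda_1\ne0$. Its moment generating function is infinite at $-\sigma/(\sqrt2\lambda_1)$, since $\E e^{Z_1^2/2}=\infty$. The two laws are therefore different.

For Claim II, write $A_i=\Theta_i+l\Omega_i$. Then
\[
\phi^*(X_{il},X_{jl})=\tfrac12\cos2A_i+\tfrac12\cos2A_j-\cos(A_i+A_j)-\cos(A_i-A_j).
\]
Each cosine has the form $\cos(\beta+l\gamma)$, with $\gamma\notin2\pi\mathbb Z$ almost surely. Summing a geometric series gives $|\sum_{l\le L}\cos(\beta+l\gamma)|\le1/|\sin(\gamma/2)|$. By \eqref{eq:T}, $\sup_L|LT_n|$ is thus almost surely finite. On the other hand, Lemma \ref{lem} gives $\Var(LT_n)\ge5L/8\to\infty$.
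\end{proof}

The argument in BVC for Claim I applies the central limit theorem to sums of the variables $\psi_2(\X_i,\X_j)$, which are uncorrelated but dependent. The argument for Claim II passes from variance bounds directly to normality.

\subsection{None of the three conditions can be dropped}

Take $\phi^*(x,y)=x+y$ and centered coordinates. Then $LT_n=\sum_ir_i\sum_lX_{il}$, with $r_1=1$ and $r_i=-1/N$ for $i>1$. Let $\epsilon_{il}$ be independent symmetric signs. Each example below satisfies \eqref{eq:cov} and two of the conditions of Theorem \ref{thm2}.

\begin{itemize}
\item \emph{Without (C1).} Let $X_{il}=M_i\epsilon_{il}$, where the $M_i$ are i.i.d.\ uniform on $\{1,2\}$ and independent of the signs. Then \eqref{eq:four} holds. Conditioning on the $M_i$ shows that $\sqrt L\,T_n$ converges in law to $(\sum r_i^2M_i^2)^{1/2}Z$, with $Z$ an independent standard normal. This limit has kurtosis greater than $3$.
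\item \emph{Without (C2).} Let $X_{il}=\epsilon_{il}-\epsilon_{i,l-1}$. The coordinates are $1$-dependent, $|H_I|\le4$ and $d_L=2$, so (C1) and (C3) hold. The sums telescope, and the standardized statistic has the same discrete law for every $L$.
\item \emph{Without (C3).} Let the $X_{il}$ be independent, equal to $\pm2^l$ with probability $4^{-l}/2$ each and to zero otherwise. They have variance one, so (C1) and (C2) hold. By the Borel--Cantelli lemma only finitely many are nonzero, and the standardized statistic tends to zero almost surely.
\end{itemize}

\section{Discussion}\label{sec:disc}

For fixed dimension, Theorem \ref{thm1} determines the null limit of $B_n$ under the original assumptions, and does not even need $\|\psi_1\|>0$. For growing dimension, some further assumption is unavoidable. The coordinates in \eqref{eq:ex} have the same bivariate laws as an i.i.d.\ sequence, so no condition on pairs of coordinates can tell the two apart. Theorem \ref{thm2} gives sufficient conditions without stationarity, and Corollary \ref{cor} makes them exact for stationary mixing coordinates with growing variance. We do not characterize normality for coordinates that are not mixing.

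The normal approximation for a fixed partition remains valid for additive kernels of finite variance with i.i.d.\ coordinates, since $LT_n$ is then an i.i.d.\ sum. This includes squared Euclidean distance under the Gaussian null model simulated in BVC. All our results concern a partition chosen in advance and standardized by its true variance. The resampling estimate of the variance and the maximization over partitions in the \emph{uclust3} procedure are separate questions, which we have not addressed.

\end{document}
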